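# Limits of Fast System Level Synthesis: Near-Quadratic Lower Bounds for High-Accuracy Robust Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riccati-based solvers for system level synthesis (SLS) spend $\mathcal O(N^2)$ operations per iteration on a robust MPC problem with horizon $N$, against $\mathcal O(N)$ in the nominal case. This paper proves worst-case limits for arbitrary solvers on fixed plants. Assuming the strong exponential time hypothesis, the first optimal input for a 15-state plant with time-varying constraint offsets cannot be computed to inverse-polynomial accuracy in time $\mathcal O(N^{2-\delta})$, even after polynomial-time offline computation. Every system of linear inequalities over a box, with $\nu$ nonzero coefficients of logarithmic bit length, reduces to SLS for a 10-state plant with horizon $\mathcal O(\nu\log\nu)$. Finally, without any unproved hypothesis, there is one time-invariant robust MPC problem whose exact feasibility, for initial states with $\mathcal O(N)$ bits, no multitape Turing machine decides in $\mathcal O(N^2/\log^4N)$ steps.

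## 1. Introduction

Nominal model predictive control (MPC) handles long horizons well because its constraints couple only neighboring stages. A Newton step costs one Riccati recursion (Rao et al., 1998). At fixed state dimension, linear programs with this structure can even be solved to high accuracy in nearly linear total time (Dong et al., 2021).

Robust MPC with optimized disturbance feedback (Ben-Tal et al., 2004; Goulart et al., 2006), or equivalently system level synthesis (SLS) (Anderson et al., 2019), is also convex. However, it carries one response trajectory for every disturbance. Goulart et al. (2008) obtained $\mathcal O(N^3)$ operations per iteration, and the fast-SLS method of Leeman et al. (2024) lowered this to $\mathcal O(N^2)$. Later work uses this method for nonlinear systems (Leeman et al., 2025) and parallelizes it on GPUs (Fang and Chou, 2026), but the work per iteration remains quadratic.

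Two questions remain. Can another algorithm or formulation make robust MPC as cheap as nominal MPC without added conservatism? And does the stage-wise structure make SLS easier than general linear programming? Since an instance is specified by only $\mathcal O(N)$ numbers and MPC needs only the first input, counting decision variables answers neither. Existing hardness results concern other tasks, such as optimizing unrestricted policies (Ben-Tal et al., 2004), verifying invariance (Villanueva and Houska, 2026) or deciding stability (Löfberg, 2026).

#### Contribution

We show that an SLS problem of constant dimension can simulate many processors that all follow one long program (Section 3). The horizon pays roughly for the *sum* of the number of processors and the program length, while the simulated work is their *product*. This has three consequences (Section 4).

- Under the strong exponential time hypothesis (SETH), solving SLS to inverse-polynomial accuracy takes nearly quadratic online time. This holds for a fixed plant with time-varying constraint offsets. The bound also covers every sound robust feasibility test that accepts all instances SLS accepts with a small margin, whatever policy class it uses (Theorem 5).
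- For a fixed plant, the feasible nominal inputs of SLS project onto an arbitrary polytope, with a horizon nearly linear in the size of its description (Theorem 6). A nearly quadratic high-accuracy SLS solver would thus solve general sparse linear programs in nearly quadratic time.
- For exact feasibility on multitape Turing machines, a near-quadratic lower bound holds unconditionally, even with time-invariant constraints (Theorem 8).

We are not aware of a published superlinear lower bound in the horizon for arbitrary SLS solvers at fixed dimension.

Several ingredients are borrowed. Splitting the variables of a formula is due to Williams (2005), and uneven splits that absorb preprocessing appear in Abboud and Vassilevska Williams (2014). The closest geometric lower bound, for maximum inner product, needs a slowly growing dimension (Chen, 2018). Our constant dimension comes from a short lifted description of points on a parabola, in the spirit of Ben-Tal and Nemirovski (2001), using the product inequalities of McCormick (1976). Theorem 6 parallels the universality of two-commodity flow (Itai, 1978; Ding et al., 2022). Theorem 8 follows the time-hierarchy strategy of Adachi et al. (1984) and uses the stack encoding of Siegelmann and Sontag (1995).

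#### Notation

We write $(a,b)$ for stacked vectors and $(y)_+=\max\{y,0\}$. Inequalities and absolute values act entrywise, and errors are measured in the maximum norm. An equality counts as two inequalities. A *subcube* of $\{0,1\}^d$ is obtained by fixing some of the bits.

## 2. Problem setup & System Level Synthesis

We consider the system and constraints

$$
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad x_0=\bar x_0,\qquad G(x_k,u_k)+b_k\le0, \tag{1}
$$

for $k=0,\dots,N-1$, with a scalar disturbance $|w_k|\le1$. This is the setting of Leeman et al. (2024) with a left-invertible $E$. We call the vectors $b_k$ the *offsets*.

A *policy* is an affine disturbance feedback $u_k=v_k+\sum_{j<k}\Phi^{\rm u}_{k,j}w_j$. With $\Phi_{k,j}=(\Phi^{\rm x}_{k,j},\Phi^{\rm u}_{k,j})$ and identity cost weights, the SLS problem is

$$
\begin{aligned}
\min_{\mathbf z,\mathbf v,\Phi}\quad&\|\mathbf z\|_2^2+\|\mathbf v\|_2^2+\|\Phi\|_{\mathcal F}^2\\
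\text{s.t.}\quad&z_{k+1}=Az_k+Bv_k,\quad z_0=\bar x_0,\\
&\Phi^{\rm x}_{k+1,j}=A\Phi^{\rm x}_{k,j}+B\Phi^{\rm u}_{k,j},\quad\Phi^{\rm x}_{j+1,j}=E,\\
&\textstyle\sum_{j<k}|G\Phi_{k,j}|+G(z_k,v_k)+b_k\le0.
\end{aligned}\tag{2}
$$

Only Theorem 8 uses a terminal constraint $G_{\rm f}x_N\le0$, which is tightened in the same way.

**Proposition 1** (Goulart et al., 2006). *A policy satisfies the constraints in (1) for all disturbances if and only if it satisfies the constraints of (2).*

Given a disturbance sequence, an input sequence is *$\eta$-feasible* if $G(x_k,u_k)+b_k\le\eta\mathbf 1$ for all $k$. A policy is $\eta$-feasible if this holds for every disturbance sequence. A negative $\eta$ expresses a margin.

All our instances use the plant

$$
\Sigma_r:\qquad x_{k+1}=(u_k,w_k),\qquad u_k\in\mathbb R^r,\quad x_k\in\mathbb R^{r+1}.
$$

It has $A=0$, so instability plays no role. We call the first $r$ states *registers*. The input is their next value, which we mark with a prime.

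When the disturbance is known, the problem is easy.

**Proposition 2.** *Fix $r$, $G$ and $c>0$. Let the disturbance sequence be given, let $\bar x_0$ and the offsets be bounded by $N^c$, and restrict the inputs to $[-N^c,N^c]^r$. Then an expected number $N\operatorname{polylog}N$ of arithmetic operations suffices to distinguish the existence of a $0$-feasible input sequence from the absence of an $N^{-c}$-feasible one.*

*Proof.* Theorem 1.1 of Dong et al. (2021) treats $\min\{f^\top y: Cy=e,\ \underline y\le y\le\bar y\}$ with $n$ variables and $C$ of full row rank. It assumes a feasible point at distance $\varrho$ from the bounds. It also assumes a width-$t$ tree decomposition of the graph that joins rows of $C$ sharing a variable. With $D=\|\bar y-\underline y\|_2$, it returns a feasible point within $\varepsilon\|f\|_2D$ of the optimal value in expected time $\tilde{\mathcal O}(nt^2\log(D/(\varepsilon\varrho)))$.

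Eliminate the states and write the constraints as $G(x_k,u_k)+b_k=e_k^+-e_k^-$ with $0\le e_k^\pm\le N^{\mathcal O(1)}$. Minimize $\sum_k\mathbf 1^\top e_k^+$. The slacks give full row rank, and only neighboring stages share variables, so $t=\mathcal O(1)$. Zero inputs with suitable slacks give $\varrho\ge1$. The optimal value is either zero or larger than $N^{-c}$, so $\varepsilon=N^{-\mathcal O(1)}$ suffices. $\square$

## 3. Simulating parallel programs with SLS

This section introduces a simple model of parallel computation and translates it into offsets. Each processor is represented by the response to one disturbance.

### 3.1 Parallel programs

There are $M=2^d$ processors, $d\ge1$, with labels $a\in\{0,1\}^d$. Processor $a$ holds a vector $s^a\in[0,1]^h$, initially zero. A *program* is a list of instructions of three types.

- $\mathrm{Local}(H)$: every processor independently chooses a next value $s'\in[0,1]^h$ with $H(s,s',1)\le0$.
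- $\mathrm{Mask}(i,S)$, for a subcube $S$: every processor with $a\notin S$ sets $s_i$ to zero. Nothing else changes.
- $\mathrm{Sum}(i,e)$: nothing changes, and $\sum_as_i^a\le e$ is required.

A *run* of processor $a$ is a sequence of values obeying all these rules except the Sum requirements. An *execution* consists of one run per processor such that the Sum requirements hold too. In an *$\varepsilon$-run* or *$\varepsilon$-execution*, each scalar condition may be violated by $\varepsilon$.

### 3.2 Reading a label with linear inequalities

Mask depends on a label of $d$ bits, but only a constant number of registers is available. We store the label as the point $(\kappa(a),\kappa(a)^2)$, where

$$
\kappa(a)=3\sum_{\ell=1}^da_\ell4^{-\ell}\in[0,1).
$$

**Lemma 3.** *Let $m>0$ and $(p_0,q_0)=m(\kappa(a),\kappa(a)^2)$. Consider the condition $p_d=0$ together with, for $\ell=1,\dots,d$,*

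$$
\begin{gathered}
0\le\beta_\ell\le m,\qquad0\le p_\ell\le m,\qquad p_\ell=4p_{\ell-1}-3\beta_\ell,\\
0\le q_\ell\le16q_{\ell-1}-9\beta_\ell-6(\beta_\ell+p_\ell-m)_+.
\end{gathered}\tag{3}
$$

*This system has a solution with all entries in $[0,m]$, and every solution has $\beta_\ell=ma_\ell$ for all $\ell$.*

*Proof.* By homogeneity, let $m=1$. One solution is $\beta_\ell=a_\ell$, $p_\ell=3\sum_{i>\ell}a_i4^{\ell-i}$, $q_\ell=p_\ell^2$.

For $\beta,p\in[0,1]$ we have

$$
\beta p-(\beta+p-1)_+=\min\{\beta p,(1-\beta)(1-p)\}\le\beta(1-\beta),
$$

by distinguishing $p\le1-\beta$ from $p>1-\beta$. Take any solution and put $\Delta_\ell=q_\ell-p_\ell^2$. Since $16p_{\ell-1}^2=(p_\ell+3\beta_\ell)^2$,

$$
\begin{aligned}
\Delta_\ell&\le16\Delta_{\ell-1}+6\big(\beta_\ell p_\ell-(\beta_\ell+p_\ell-1)_+\big)-9\beta_\ell(1-\beta_\ell)\\
&\le16\Delta_{\ell-1}-3\beta_\ell(1-\beta_\ell).
\end{aligned}
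$$

As $\Delta_0=0$ and $\Delta_d=q_d\ge0$, every $\beta_\ell$ is $0$ or $1$. Then $p_d=0$ gives $\kappa(\beta)=\kappa(a)$, so $\beta=a$. $\square$

The last upper bound in (3) is a pair of linear inequalities. Hence (3) is a homogeneous linear system with fixed integer coefficients.

To handle inexact solutions, we use the following error bound (Schrijver, 1986, Thm. 10.5, combined with Cramer's rule and Hadamard's inequality). Let $C$ be an integer matrix with $n$ columns and rows of Euclidean norm at most $R\ge1$. If $Cy\le e$ is solvable and $\eta\ge0$, then

$$
C\tilde y\le e+\eta\mathbf 1\quad\Longrightarrow\quad\|y-\tilde y\|_\infty\le nR^n\eta\ \text{ for some }y\text{ with }Cy\le e. \tag{4}
$$

### 3.3 Simulation

**Theorem 4.** *Fix $h$ and a finite set of integer rows allowed in Local instructions. There are a matrix $G$ and a constant $c_0$ with the following property.*

*Every program with $n_{\rm L}$ Local, $n_{\rm M}$ Mask and $n_{\rm S}$ Sum instructions can be translated into offsets for $\Sigma_{h+6}$, with $\bar x_0=0$ and*

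$$
N=1+M(d+2)+n_{\rm L}+n_{\rm S}+(d+1)n_{\rm M}.
$$

*The translation takes time $N\operatorname{polylog}N$, apart from copying the Sum thresholds. Let $s$ denote the last $h$ registers, sampled between instructions. There are disturbance sequences $w^a$ such that, for all $\eta\ge0$:*

*(a) Every execution $(s^a)_a$ yields a feasible policy that keeps all registers in $[0,M]$ and has $s=\sum_a\xi_as^a$. The weights $\xi_a\in[0,1]$ depend on the disturbance and equal $1/2$ for $w=0$.*

*(b) Along any input sequence that is $\eta$-feasible for $w^a$, the values of $s$ form an $N^{c_0}\eta$-run of processor $a$.*

*(c) For an $\eta$-feasible policy, the runs $s^a$ from (b) form an $N^{c_0}\eta$-execution. The nominal value of $s$ is within $N^{c_0}\eta$ of $\frac12\sum_as^a$.*

*Proof.* **Construction.** Name the registers $m,p,q,\tilde p,\tilde q,\beta,s$. At stage $k\ge1$, the quantity $\xi=(1+w_{k-1})/2\in[0,1]$ is an affine function of the state.

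We list the inequalities that are *active* at each stage. A register whose next value is not specified keeps its value. In addition, $0\le s'\le m'\mathbf 1$ is always active. Stage $0$ keeps all registers.

First, each label $a$ is loaded in a block of $d+2$ stages starting at a time $k(a)$:

1. Impose $\beta'=\xi$ and $\tilde p'=\tilde q'=0$.
2. For $\ell=d,\dots,1$, impose $4\tilde p'=\tilde p+3a_\ell\beta$ and $16\tilde q'=\tilde q+a_\ell(9\beta+6\tilde p)$.
3. Impose $(m',p',q')=(m,p,q)+(\beta,\tilde p,\tilde q)$.

Write $\xi_a=(1+w_{k(a)-1})/2$. After all blocks,

$$
(m,p,q)=\sum_a\xi_a\big(1,\kappa(a),\kappa(a)^2\big), \tag{5}
$$

and these three registers are kept from then on.

Next, the instructions are translated in order.

- $\mathrm{Local}(H)$ is one stage with $H(s,s',m)\le0$.
- $\mathrm{Sum}(i,e)$ is one stage with $s_i\le e$.
- $\mathrm{Mask}(i,S)$ starts with one stage imposing $(\tilde p',\tilde q')=(p,q)$. The next $d$ stages impose (3) on $\tilde p,\tilde q,\beta$, and the last also imposes $\tilde p'=0$. If $S$ fixes bit $\ell$, the $\ell$-th of these stages imposes
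$$
(s_i+\gamma-m)_+\le s_i'\le\min\{s_i,\gamma\}, \tag{6}
$$
where $\gamma=\beta'$ if the bit is fixed to one and $\gamma=m-\beta'$ otherwise.

Only finitely many integer rows occur, independently of $d$ and the program. They form $G$. A row that is inactive at a stage receives the offset $-\Gamma$, where $\Gamma=\mathcal O(M)$ is large enough for the row to hold whenever all registers lie in $[0,M]$.

Let $w^\emptyset$ equal $-1$ at all times $k(a)-1$ and $0$ elsewhere. Let $w^a$ be $w^\emptyset$ with the entry at time $k(a)-1$ changed to $+1$.

**Part (a).** Under $w^a$, equation (5) gives $(m,p,q)=(1,\kappa(a),\kappa(a)^2)$. For $m=1$, $s_i\in[0,1]$ and $\gamma\in\{0,1\}$, condition (6) says exactly that $s_i'=\gamma s_i$. By Lemma 3, the run $s^a$ therefore extends to a register trajectory $\rho^a$ with entries in $[0,1]$ that satisfies the loading, Local and Mask conditions under $w^a$.

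Define $u_k=\sum_a\xi_a\rho^a_{k+1}$. This is affine in $w$. It is causal because $\rho^a_{k+1}=0$ for $k<k(a)$.

All active inequalities other than the Sum bounds are homogeneous in the registers and $\xi$, and $\xi$ enters only at the stages $k(a)$. They are thus preserved by this nonnegative combination. The Sum bounds hold since $\sum_a\xi_as_i^a\le\sum_as_i^a\le e$. All registers lie in $[0,M]$, so the inactive rows hold too.

**Part (b).** In step 2 of a loading block, each new value is a combination of old values with nonnegative coefficients summing to at most one. Each block thus contributes an error $\mathcal O(d\eta)$ to (5). Keeping a register adds at most $\eta$ per stage. Hence, at all times after loading, $(m,p,q)$ is within $\mathcal O(N\eta)$ of $(1,\kappa(a),\kappa(a)^2)$. The initial condition on $s$, its bounds, and the Local and keeping conditions therefore hold up to $\mathcal O(N\eta)$.

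Now fix a Mask instruction. Consider the linear system formed by its active inequalities and the starting conditions

$$
(m,p,q)=(1,\kappa(a),\kappa(a)^2),\qquad s\in[0,1]^h.
$$

By Lemma 3 and (6), it is solvable, and every solution performs the instruction exactly. It has $\mathcal O(d)$ unknowns and integer rows of bounded norm. Our trajectory violates it by $\mathcal O(N\eta)$. By (4), the instruction is performed with error $2^{\mathcal O(d)}N\eta$. This is $N^{\mathcal O(1)}\eta$ because $2^d\le N$. Every Mask starts afresh from $(m,p,q)$, so the factor $2^{\mathcal O(d)}$ does not compound.

**Part (c).** Under $w^\emptyset$, the same loading estimate gives $|m|=\mathcal O(N\eta)$, and hence $|s|=\mathcal O(N\eta)$. The sequence

$$
-w^\emptyset=\sum_aw^a-(M-1)w^\emptyset
$$

is admissible, and the coefficients on the right sum to one. Since the policy is affine, the value of $s$ under $-w^\emptyset$ is $\sum_as^a+\mathcal O(MN\eta)$. This gives the Sum requirements up to $N^{\mathcal O(1)}\eta$. The nominal trajectory is the average of the trajectories under $w^\emptyset$ and $-w^\emptyset$, which proves the last claim. $\square$

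**Remark 3.1.** Parts (b) and (c) use only active inequalities. Part (b) does not require the inputs to be affine or even causal.

## 4. Limits on scalability

### 4.1 Online complexity

SETH (Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a clause width for which satisfiability of formulas in conjunctive normal form with $n$ variables cannot be decided in time $\mathcal O(2^{(1-\varepsilon)n})$. In this subsection, time is measured on a random-access machine with words of $\operatorname{polylog}N$ bits.

As in MPC, a solver first receives $N$ and the offsets and may process them offline. It then receives initial states one after another. It may retain information between them, for example to warm-start.

**Theorem 5.** *Assume SETH. For each of the following two tasks on $\Sigma_{14}$, there is a fixed matrix $G$ with this property. For every integer $K\ge1$ there is a constant $c$ such that, for every $\delta>0$, no solver performs the task with $\mathcal O(N^K)$ offline time and $\mathcal O(N^{2-\delta})$ time per initial state. The offsets and initial states are binary fractions with at most $c\log_2N$ bits.*

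*(i) Distinguish instances with a $(-N^{-c})$-feasible policy from instances in which some disturbance sequence admits no $N^{-c}$-feasible input sequence.*

*(ii) On instances with a $(-1)$-feasible policy, compute the first input $v_0^\star$ of the optimizer of (2) to accuracy $N^{-c}$.*

*Proof.* **Construction.** Take a formula $\varphi$ of fixed clause width. After padding, split its variables into groups $(a,\hat a,\pi)$ of sizes $d$, $d$ and $Kd$. Discard clauses containing both a variable and its negation. The processors will enumerate $a$, the program will enumerate $\hat a$, and the initial state will supply $\pi$.

Use two program registers $\tau,\alpha$. For every $\hat a\in\{0,1\}^d$, append these instructions:

1. Set $\alpha'=0$.
2. For each clause not satisfied by $\hat a$:
   - choose $\tau'\in[0,1]$ freely;
   - apply $\mathrm{Mask}(\tau,S)$, where $S$ consists of the labels $a$ satisfying no literal of the clause;
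   - perform $Kd+1$ idle Local instructions;
   - set $\alpha'=\alpha+\tau$.
3. Require $\alpha\ge1$ by a Local instruction.

Theorem 4 translates this into an instance with eight registers and $2^d\le N\le2^d\operatorname{poly}(d)$.

Add five registers for a second decoder. Two of them start at $M(\kappa(\pi),\kappa(\pi)^2)$ and are kept. During each idle period, copy these into two working registers and impose the system of Lemma 3, with length $Kd$ and the constant $M$ in place of $m$. Call its bit register $\beta^\circ$. At the stage that decodes bit $\ell$, impose

$$
\tau\le M-\beta^{\circ\prime}\ \text{ if the clause contains }\pi_\ell,\qquad
\tau\le\beta^{\circ\prime}\ \text{ if it contains }\neg\pi_\ell. \tag{7}
$$

The new rows again come from a fixed list and are deactivated elsewhere as before. Only the initial state depends on $\pi$.

**If $\varphi(\cdot,\cdot,\pi)$ is unsatisfiable.** For each $\hat a$, processor $a$ selects one clause falsified by $(a,\hat a,\pi)$. It chooses $\tau=1$ there and $\tau=0$ for all other clauses. This is an execution.

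Use the policy of Theorem 4(a) and run the second decoder in open loop. If $\pi$ satisfies the current clause, all processors have $\tau=0$, so (7) holds. Otherwise (7) reads $\tau\le M$, which also holds. The policy is feasible.

**If some $(a,\hat a,\pi)$ satisfies $\varphi$.** Suppose an input sequence is $\eta$-feasible for $w^a$. Every clause processed for $\hat a$ is satisfied by $a$ or by $\pi$. In the first case, Theorem 4(b) gives $\tau\le N^{c_0}\eta$ after the Mask. In the second case, apply (4) and Lemma 3 to the second decoder, which has $\mathcal O(Kd)$ unknowns. Then (7) gives $\tau\le N^{\mathcal O(K)}\eta$ during the idle period.

The remaining errors only add up over at most $N$ instructions. At step 3, therefore,

$$
1-N^{c_0}\eta\le\alpha\le N^{\mathcal O(K)}\eta.
$$

This is impossible for a suitable power of two $\eta=\eta_0=N^{-\mathcal O(K)}$, which depends only on $N$ and $K$.

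**Task (i).** Subtract $\eta_0/2$ from all offsets and add one unused register. In the unsatisfiable case there is a $(-\eta_0/2)$-feasible policy. In the satisfiable case, $w^a$ admits no $(\eta_0/2)$-feasible input sequence. For large enough $c=c(K)$, a solver for (i) distinguishes the cases.

**Task (ii).** Start again from the unshifted offsets. Add a register $\sigma$, initially zero, and let $\Lambda$ be an integer chosen below. Replace the constraints by

$$
G(x_k,u_k)+b_k\le(\sigma'-\Lambda)\mathbf 1,\qquad\sigma'\ge\Lambda,\qquad
\sigma'-\sigma\le\begin{cases}2\Lambda,&k=0,\\0,&k\ge1.\end{cases}
$$

Let $D=\mathcal O(M)$ be a nonnegative bound on the original left-hand sides under zero inputs. If $\Lambda\ge D+N+1$, then zero inputs together with $\sigma'=\Lambda+D+N-k$ form a $(-1)$-feasible policy.

The register $\sigma$ contributes $2\sum_k(v_k^\sigma)^2$ to the nominal cost, and every feasible policy has $v_k^\sigma\ge\Lambda$. In the unsatisfiable case, the policy constructed above with $\sigma'\equiv\Lambda$ costs at most $2N\Lambda^2+J_0$, where $J_0=\mathcal O(N^3)$ does not depend on $\pi$. The optimizer thus satisfies

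$$
2(v_0^{\sigma\star})^2\le2\Lambda^2+J_0,\qquad\text{so}\qquad v_0^{\sigma\star}-\Lambda\le\frac{J_0}{4\Lambda}.
$$

In the satisfiable case, $\sigma'$ never exceeds $v_0^{\sigma\star}$ along $w^a$. Hence $v_0^{\sigma\star}-\Lambda>\eta_0$.

Choose $\Lambda=N^{\mathcal O(K)}$ with $\Lambda\ge\max\{D+N+1,J_0/\eta_0\}$. Then accuracy $\eta_0/4$ in $v_0^\star$ distinguishes the cases.

**Running time.** We may assume $\delta\le1$. Process the offsets once and query all $2^{Kd}$ values of $\pi$. This decides $\varphi$ in time

$$
\mathcal O\big(N^K+2^{Kd}N^{2-\delta}\big)\le2^{(K+2-\delta)d}\operatorname{poly}(d).
$$

The formula has $(K+2)d$ variables, and the saving $\delta/(K+2)$ does not depend on the clause width. This contradicts SETH. $\square$

**Remark 4.1.** The negative instances of task (i) defeat even a controller that knows the disturbance in advance. Replacing affine policies by richer tubes or nonlinear policies therefore cannot avoid the bound. By Proposition 2, the corresponding question for one known disturbance sequence takes nearly linearly many arithmetic operations.

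**Remark 4.2.** Task (i) remains hard with invertible $E$ and Euclidean-ball disturbances. Take $E=\operatorname{diag}(\epsilon I,1)$, with $\epsilon$ a small constant multiple of $\eta_0$. Since $A=0$, the extra disturbances change each constraint by $\mathcal O(\epsilon)$ under the same policy. The sequence $w^a$ is still admissible.

### 4.2 SLS contains linear programming

**Theorem 6.** *There are a fixed matrix $G$ for $\Sigma_9$ and a constant $c$ with the following property. Let*

$$
\mathcal P=\{\theta\in[0,1]^n:C\theta\le e\},
$$

*where $C$ has no zero row or column and has $\nu\ge2$ nonzero entries, all multiples of $2^{-L}$ in $(-1,1)$. In $N\operatorname{polylog}N$ operations one can construct offsets with horizon $N=\mathcal O(\nu(L+\log\nu))$, and a list $I$ of $n$ coordinates of the nominal input $\mathbf v$, such that for $\bar x_0=0$:*

*(a) The set of vectors $2\mathbf v_I$ over all feasible points of (2) equals $\mathcal P$.*

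*(b) For every $\eta$-feasible policy with $\eta\ge0$, the vector $2\mathbf v_I$ satisfies the inequalities defining $\mathcal P$ up to $N^c\eta$.*

*Proof.* Use $M$ processors, $n\le M\le2n$, identified with the integers $1,\dots,M$. Each has three registers $\theta,\tau,\alpha$.

The first instruction lets each processor choose $\theta$, which is then kept. For each $j\le n$, set $\tau'=\theta$ and apply $\mathrm{Mask}(\tau,\{j\})$. The nominal values of $\tau$ after these Masks are the coordinates $\mathbf v_I$.

For row $i$, set $\alpha'=0$ and process each nonzero $C_{ij}$ as follows. Let $\vartheta$ stand for $\theta$ if $C_{ij}>0$ and for $1-\theta$ otherwise. Set $\tau'=0$. For each binary digit $\chi$ of $|C_{ij}|$, least significant first, set $2\tau'=\tau+\chi\vartheta$. After $L$ steps, $\tau=|C_{ij}|\vartheta$. Apply $\mathrm{Mask}(\tau,\{j\})$ and set $\alpha'=\alpha+\tau$.

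Each processor accumulates at most one nonzero term per row, so $\alpha\in[0,1]$. Close the row with

$$
\mathrm{Sum}\Big(\alpha,\ e_i+\sum_{j:\,C_{ij}<0}|C_{ij}|\Big),
$$

which requires exactly $\sum_jC_{ij}\theta^j\le e_i$. Thus the vectors $(\theta^1,\dots,\theta^n)$ occurring in executions are the points of $\mathcal P$. Theorem 4 gives the horizon bound and, with $\eta=0$, part (a).

In an $\varepsilon$-execution, $\theta$ and $\tau$ have errors $\mathcal O(N\varepsilon)$. Each $\alpha$ has error $\mathcal O(N^2\varepsilon)$, and each sum has error $\mathcal O(N^3\varepsilon)$. Part (b) now follows from Theorem 4(c). $\square$

**Remark 4.3.** Suppose a solver finds an $\eta$-feasible policy for every feasible instance on $\Sigma_9$ in $N^\gamma\operatorname{polylog}(N/\eta)$ operations, with $\gamma\ge1$. For $L=\mathcal O(\log\nu)$, it then solves arbitrary feasible systems of the above form to accuracy $\eta$ in $\nu^\gamma\operatorname{polylog}(\nu/\eta)$ operations. A worst-case polylogarithmic iteration bound for any variant of fast-SLS would give $\gamma=2$. The general linear programming bounds known to us depend on matrix multiplication and have larger exponents (e.g., Cohen et al., 2021).

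### 4.3 An unconditional bound

The processors can also be connected end to end. A robust problem then contains a nominal problem of almost squared horizon. Consider

$$
y_0,\dots,y_{MT}\in[0,1]^{n_{\rm y}},\qquad H_t(y_{t-1},y_t,1)\le0\quad(t=1,\dots,MT), \tag{8}
$$

where $H_{t+T}=H_t$ and some entries of $y_0$ and $y_{MT}$ are prescribed. The dimension $n_{\rm y}$ is fixed. The integer rows of $H_t$ and the rational prescribed values come from fixed finite sets.

**Proposition 7.** *There is a program with $2n_{\rm y}+2$ registers and Sum thresholds from a fixed finite set that has an execution if and only if (8) is solvable. Its translation has horizon $N=\mathcal O(T+M\log M)$.*

*Proof.* Number the processors $0,\dots,M-1$ and give them registers $y,\bar y,\tau,\alpha$. Each freely chooses a common value for $y$ and $\bar y$. It keeps $\bar y$ and advances $y$ through the Local instructions $H_1,\dots,H_T$. These trajectories concatenate to a solution of (8) exactly when $y^a=\bar y^{a+1}$ for all $a<M-1$ and the boundary values are met.

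To impose $y_i^a+(1-\bar y_i^{a+1})\le1$, reset $\alpha$. For each of the two terms, copy it into $\tau$, mask it to its processor, and add it to $\alpha$. Then apply $\mathrm{Sum}(\alpha,1)$. The reverse inequalities and the boundary values are handled in the same way. This takes $\mathcal O(M)$ instructions in total. $\square$

**Theorem 8.** *There are an integer $r$, matrices $G,G_{\rm f}$ and a constant offset $b_k\equiv b$ with the following property. No deterministic multitape Turing machine decides feasibility of (2) for $\Sigma_r$, with terminal constraint $G_{\rm f}x_N\le0$, in $\mathcal O(N^2/\log^4N)$ steps. The input consists of $N$ and an initial state whose entries are binary fractions with at most $5N$ bits.*

*Proof.* By the time hierarchy theorem (Hartmanis and Stearns, 1965; Hennie and Stearns, 1966), some language of binary words is decidable on a multitape machine in time $\mathcal O(n^2)$ but not in time $o(n^2/\log n)$. Fix such a language.

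Lemma 9 in Appendix A converts a word of length $n$ into a system (8) with $M,T=\mathcal O(n)$. Proposition 7 and Theorem 4 turn this into an SLS instance with $N=\mathcal O(n\log n)$ that is feasible exactly when the word is in the language. Its stages are generated by a scan of the word and loops over counters of $\mathcal O(\log n)$ bits. This takes $n\operatorname{polylog}n$ machine steps.

It remains to remove the time variation. All active inequalities come from a fixed list of affine inequalities $f_i(x,u)\le0$, $i=1,\dots,J$. Let $\Gamma'=\mathcal O(M)$ be a positive integer bounding every $f_i$ when the registers lie in $[0,M]$. Define $\pi^i\in\{0,1\}^N$ by $\pi^i_{k+1}=0$ if inequality $i$ is active at stage $k$, and $\pi^i_{k+1}=1$ otherwise.

Add a kept register $m^\circ$ with initial value $\Gamma'$. For each $i$, add registers $p^i,q^i,\beta^i$ with initial values $\Gamma'\kappa(\pi^i)$, $\Gamma'\kappa(\pi^i)^2$ and $0$. At every stage, impose (3) on these registers with $m=m^\circ$. Impose $p^i=0$ as a terminal constraint. Replace the original constraints by

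$$
f_i(x_k,u_k)\le\beta^{i\prime},\qquad i=1,\dots,J.
$$

All constraints are now time-invariant and independent of the word.

By Lemma 3 with length $N$, every feasible trajectory has $\beta^{i\prime}=\Gamma'\pi^i_{k+1}$ at stage $k$. A feasible policy therefore satisfies all previously active inequalities, and Remark 3.1 yields an execution. Conversely, the policy of Theorem 4(a) is feasible when the new registers run in open loop. So the new instance is feasible exactly when the word is in the language.

The entries of the initial state have $4N+\mathcal O(\log N)\le5N$ bits for large $n$. They can be computed in $N\operatorname{polylog}N$ steps by fast multiplication (Schönhage and Strassen, 1971). A machine as in the statement would thus decide the language in $\mathcal O(n^2/\log^2n)$ steps, a contradiction. $\square$

**Remark 4.4.** Theorem 8 concerns exact feasibility and relies on high precision. Its proof does not cover random-access machines. Theorem 5 covers those machines and needs only logarithmically many bits, but it assumes SETH and uses time-varying offsets.

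## 5. Conclusion

The disturbance responses in SLS can carry out separate computations, even when the plant is a fixed bank of unit delays. Under SETH, the quadratic horizon scaling reached by fast-SLS per iteration therefore cannot be improved by a polynomial factor in total solution time, for worst-case instances with time-varying offsets at inverse-polynomial accuracy. Reaching that scaling in total time would also give a nearly quadratic algorithm for sparse linear programming. For exact feasibility on multitape Turing machines, a near-quadratic bound holds unconditionally.

These results give no matching upper bound on total time, and they do not restrict solvers at fixed accuracy. We leave open whether Theorem 5 holds with time-invariant constraints, and what the smallest hard state dimension is.

## Appendix A. Turing machines as stage-wise linear constraints

**Lemma 9.** *Fix a language decided by a multitape Turing machine in time $\mathcal O(n^2)$. A word of length $n$ can be converted in $n\operatorname{polylog}n$ steps into a system (8), specified by one period and its boundary values, with $M,T=\mathcal O(n)$. The system is solvable exactly when the word is in the language. Its dimension and its sets of rows and boundary values depend only on the machine.*

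*Proof.* **From the machine to a recursion.** Replace each tape by two binary stacks, at a constant slowdown. Feed the machine one symbol per step from the periodic stream consisting of the word followed by an end marker. It stores the word, ignores the stream after the first marker, and then performs the original computation. Its halting states are absorbing.

Following Siegelmann and Sontag (1995), encode a stack with bits $e_1,e_2,\dots$, top first, as $q=\sum_i(2e_i+1)4^{-i}\in[0,1)$. The indicators of a nonempty stack and of a top bit equal to one are, respectively,

$$
(4q)_+-(4q-1)_+\qquad\text{and}\qquad(4q-2)_+-(4q-3)_+.
$$

Represent the control state by indicators, writing that of the initial state as one minus the sum of the others. The initial configuration is then the zero vector.

Call the positive part of an affine function a *gate*. For each combination of control state, stream symbol and stack tops, one gate computes its indicator $\chi$: the conjunction of $j$ indicators is $(\text{their sum}-j+1)_+$.

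For this combination, the new code of a stack is $f(q)$, where $f(q)$ is one of

$$
q,\quad(q+1)/4,\quad(q+3)/4,\quad4q-1,\quad4q-3.
$$

Since $f\le3$ on $[0,1]$, the gate $(f(q)-3(1-\chi))_+$ equals the new code if $\chi=1$ and vanishes otherwise. Summing over the combinations gives the next stack codes, and sums of the $\chi$ give the next state indicators.

One machine step is thus a fixed finite list of gates with values in $[0,4]$. Let its last gate be the indicator of acceptance. Numbering all gates consecutively gives

$$
g_t=(\ell_t)_+,\qquad\ell_t:=c_t+\sum_{i=1}^Da_{t,i}g_{t-i},\qquad g_t=0\ \text{ for }t\le0. \tag{9}
$$

Here $D$ is fixed, and the coefficients lie in a fixed finite set of rationals. They have period $T$, equal to $n+1$ times the number of gates per step. Choose a power of two $M=\mathcal O(n)$ such that the machine halts within $M(n+1)$ steps. The word is accepted exactly when $g_{MT}=1$.

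**From the recursion to linear constraints.** We enforce (9) through a vanishing duality gap. Fix an integer $W\ge2$ with $\sum_i|a_{t+i,i}|W^{-i}\le1/4$ for all $t$. For $t=1,\dots,MT$, impose

$$
\begin{gathered}
g_t\ge0,\qquad g_t\ge\ell_t,\qquad\zeta_t=g_t-c_t\lambda_t+\zeta_{t+1}/W,\\
0\le\lambda_t\le\mu_t:=1+\sum_{i=1}^Da_{t+i,i}W^{-i}\lambda_{t+i}.
\end{gathered}\tag{10}
$$

The boundary conditions are $g_t=0$ for $t\le0$, $\lambda_t=\zeta_t=0$ for $t>MT$, and $\zeta_1=0$.

Backward induction gives $0\le\lambda_t\le2$ and $1/2\le\mu_t\le3/2$. Moreover,

$$
\sum_{t=1}^{MT}W^{-t}\big[(\mu_t-\lambda_t)g_t+\lambda_t(g_t-\ell_t)\big]
=\sum_{t=1}^{MT}W^{-t}(g_t-c_t\lambda_t)=\frac{\zeta_1}{W}, \tag{11}
$$

because the terms containing the $a_{t,i}$ cancel after an index shift.

All products on the left are nonnegative, so $\zeta_1=0$ makes them vanish. If $\lambda_t>0$, then $g_t=\ell_t\ge0$. If $\lambda_t=0$, then $g_t=0\ge\ell_t$. Hence every solution of (10) satisfies (9).

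Conversely, take the solution of (9). Going backward in time, choose $\lambda_t=\mu_t$ if $\ell_t>0$ and $\lambda_t=0$ otherwise, and define $\zeta_t$ by its recursion. Then (11) gives $\zeta_1=0$, so (10) holds. All variables are bounded by a constant, since $|\zeta_t|\le2(4+2\max_j|c_j|)$.

Finally, add the condition $g_{MT}=1$ and set

$$
y_t=(g_{t-D+1},\dots,g_t,\ \lambda_{t+1},\dots,\lambda_{t+D},\ \zeta_{t+1}).
$$

The constraints (10) at time $t$, and the equalities identifying shared entries, involve only $y_{t-1}$ and $y_t$ and have period $T$. The boundary conditions prescribe entries of $y_0$ and $y_{MT}$. A fixed affine rescaling into $[0,1]^{2D+1}$, followed by clearing denominators, gives (8). One period can be written in a single scan of the word, since each $H_t$ depends on a bounded number of neighboring stream symbols. $\square$
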